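# Cooperative Adversarial Bandits Over Directed Time-Varying Networks: Minimax Regret Beyond Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study $N$ agents that play a $K$-armed adversarial bandit over a directed time-varying network and compete with the best common arm. If that arm earns at most $R$ in total, the distributed Exp3 policy of Nakamura, Hayashi, and Inuiguchi has pseudo-regret $O(\sqrt{NKR\ln K})$ on every network. We propose a policy that divides the range of arm probabilities into bands and runs a separate consensus for each band. Rewards may differ between agents and may react to past actions. On regular networks, which include all vertex-transitive digraphs, we prove that the minimax pseudo-regret is $\Theta(\min\{R,\sqrt{NHR}\})$ with universal constants. Here $H$ is an explicit sum of communication times whose order lies between $\ln K$ and $K$. On an arbitrary network with unrestricted total reward, the policy is minimax optimal within a factor $O((\ln\ln K)^{3/2})$, uniformly in $N$ and the horizon. The consensus weights are designed from the network, and we show that not knowing the network costs a factor $\Theta(\sqrt{K/\ln K})$ in the worst case.

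***key words:*** *adversarial bandit, consensus, directed time-varying network, minimax regret*

## 1. Introduction

In an adversarial bandit problem, a player pulls one of $K$ arms in each of $T$ rounds and sees only the reward that an opponent assigned to that arm. The Exp3 policy has pseudo-regret $O(\sqrt{KT\ln K})$ [1]. Audibert and Bubeck removed the logarithm, which gives the optimal order [2]. When several players share observations over a network, one would like to know the optimal order as a function of that network.

Most results concern fixed undirected graphs and rewards that are chosen in advance and common to all agents. Cesa-Bianchi et al. obtained per-agent regret $O(\sqrt{(d+K\alpha_d/N)T\ln K})$ for large $T$, where $\alpha_d$ is the independence number of the $d$th power of the graph [3]. Bar-On and Mansour bounded the regret of each agent in terms of its degree [4]. Yi and Vojnović sharpened these bounds for large $K$ [5]. For agent-dependent losses, Qiu et al. found the minimax rate in terms of the spectral gap, up to logarithms, under a different criterion that charges every agent the network-average loss [6]. The criterion used here, which credits each agent with its own reward, has been studied with gradient feedback in [7], [8].

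The closest work is that of Nakamura, Hayashi, and Inuiguchi [9], who allow directed time-varying graphs. With tuned parameters, their main theorem bounds the pseudo-regret of the group by

$$O\big(\sqrt{NKR\ln K}\big),\tag{1}$$

where $R$ bounds the total reward of the best arm. Agents that never communicate also achieve (1), and [9] leaves the influence of the network as an open question.

This paper answers that question for agent-dependent and adaptive rewards. Theorem 1 is a network-dependent upper bound that gives $O(\sqrt{NKR})$ even without links. On regular networks, Theorem 3 replaces $K\ln K$ in (1) by a quantity $H$ and proves a lower bound that matches up to a universal constant. For example, $H$ has order $\sqrt K+K/N$ on a one-way ring, and order $\ln^2K+K/N$ on a time-varying network with one outgoing link per agent. Theorem 4 shows that on every network, when the total reward is unrestricted, our bound is optimal within a factor that is doubly logarithmic in $K$ and depends on nothing else.

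Several ingredients have earlier sources. We describe the network by Lamport's causal order [10], and we transport weighted vectors as in push-sum [11]. Additive updates without importance weights go back to Cross [12], and related updates were analyzed for adversarial bandits in [13]. Our merging step is a Bregman projection, as in [14]. The division into bands was suggested by market makers that allocate liquidity to separate price ranges [15]. The lower bound plants a good arm, as in [1]. What is new is the use of a different consensus for each band, and the matching of its cost with an adaptive adversary.

Section 2 defines the policy, and Sect. 3 proves the regret bounds. Section 4 evaluates them on particular networks, and Sect. 5 concludes.

## 2. Banded Consensus Policy

Let $\mathcal V=\{1,\dots,N\}$ be the agents and $\mathcal K=\{1,\dots,K\}$ the arms, with $K\ge2$. The network is a fixed sequence of digraphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$, $t\ge1$. No connectivity is assumed. In each round $t\le T$, every agent pulls an arm and then sends messages along $\mathcal E(t)$. As in [3], messages may be forwarded, and we do not limit their size.

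An *event* is a pair $e=(i,t)$ with $t\le T$, and $t(e)$ denotes its round. For $s<t$, agent $j$ *reaches* $i$ during rounds $s,\dots,t-1$ if there are agents $j=i_s,\dots,i_t=i$ such that $i_u=i_{u+1}$ or $(i_u,i_{u+1})\in\mathcal E(u)$ for each $u$. We then write $(j,s)\prec(i,t)$ and call $(j,s)$ a *predecessor* of $(i,t)$. This relation is transitive.

Before each round, the adversary chooses rewards $X_e(k)\in[0,1]$ for the events of that round. It may use its own randomness and all arms pulled in earlier rounds. At $e$, the agent pulls $k_e$ and observes $X_e(k_e)$. This includes the reward model of [9].

The consensus weights are described by flows of mass. For an integer $m\ge1$, an *$m$-plan* consists of nonnegative numbers $s_e,z_e$ for each event and $a_{fe},b_{fe}$ for each pair $f\prec e$. With $y_e=s_e+\sum_f(a_{fe}+b_{fe})$, they must satisfy

$$\sum_e a_{fe}\le z_f,\qquad z_f+\sum_e b_{fe}\le y_f,\tag{2}$$

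$$m\,a_{fe}\le s_e+\sum_{g:\,t(g)\le t(f)}b_{ge}.\tag{3}$$

Event $f$ receives mass $y_f$, of which $s_f$ is new. It applies its observation to a portion $z_f$. The weights $a_{fe}$ carry updated mass, and the weights $b_{fe}$ carry mass without the update. Condition (3) dilutes each update in $m$ times as much mass that was committed before the observation.

We call $z=(z_e)$ the *activity* of the plan and $\sum_es_e$ its *cost*. Let $B_m(z)$ be the least cost of an $m$-plan with activity $z$. Plans can be added and scaled, so $B_m$ is subadditive and positively homogeneous. Conservation of mass gives $B_m(z)\ge\max_e z_e$, and the choice $s=z$ gives $B_m(z)\le\sum_ez_e$. Clearly $B_m(z)$ is nondecreasing in $m$. It is also nondecreasing in $z$, because one can reduce $z_f$ and the $a_{fe}$ proportionally and move the difference from $a_{fe}$ to $b_{fe}$. In particular, $B_m$ is continuous.

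Let $\bar m$ be the power of two with $K/4<\bar m\le K/2$, and let $\mathcal M=\{1,2,4,\dots,\bar m\}$.

**Assumption 1:** The agents are given a vector $z$ with positive entries and, for each $m\in\mathcal M$, an $m$-plan $(s^m,z,a^m,b^m)$ with masses $y^m$ and cost $B^m$.

The *bands* are the intervals

$$I_m=[1/(2m),\,3/m]\quad(m<\bar m),\qquad I_{\bar m}=[0,\,3/\bar m].$$

We write $[\cdot]_m$ for coordinatewise clipping to $I_m$. For $q\in(0,1]$, let $m(q)$ be the largest $m\in\mathcal M$ with $mq\le1$. Then $q\in I_{m(q)}$.

Each event $f$ produces a probability vector $q_f$ and updated vectors $v_f^m$, defined below. At event $e$, the agent first takes one consensus step in each band:

$$w_e^m=\left[\frac1{y_e^m}\Big(s_e^m[\mathbf 1/K]_m+\sum_{f\prec e}\big(b^m_{fe}[q_f]_m+a^m_{fe}v_f^m\big)\Big)\right]_m.\tag{4}$$

It then merges the bands by finding a positive probability vector $q_e$ and a number $\zeta_e$ such that

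$$\sum_my_e^m\ln[q_e(k)]_m=\sum_my_e^m\ln w_e^m(k)-\zeta_e\qquad(k\in\mathcal K).\tag{5}$$

A solution exists. The left side is continuous and strictly increasing in $q_e(k)\in(0,1]$, and it tends to $-\infty$ at zero. Hence, as $\zeta_e$ decreases from $+\infty$, the sum $\sum_kq_e(k)$ increases continuously from $0$ and reaches $1$.

The agent draws $k_e$, using independent randomness, from

$$p_e(k)=(1-8\beta_e)q_e(k)+\frac{8\beta_e}K,\qquad\beta_e=\frac1{z_e+13}.\tag{6}$$

Finally, it records the reward in one band. With $\mathbf 1_k$ the $k$th unit vector,

$$v_e^m=\begin{cases}[q_e]_m+\beta_eX_e(k_e)\mathbf 1_{k_e},&m=m(q_e(k_e)),\\ [q_e]_m,&\text{otherwise.}\end{cases}\tag{7}$$

It suffices to transmit $(q_e,k_e,X_e(k_e))$. An arm of probability about $1/m$ is observed once in about $m$ events, and its updates are diluted $m$-fold. Likely arms can therefore use a fast local consensus, while unlikely arms use a slower and wider one.

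## 3. Regret Analysis

We use the pseudo-regret of [9]:

$$\overline{\mathrm{Regret}}=R^*-\sum_e\mathbb E[X_e(k_e)],\qquad R^*=\max_k\sum_e\mathbb E[X_e(k)].$$

A general policy chooses $k_e$ from the network, a shared random seed hidden from the adversary, and the arms and observed rewards at the predecessors of $e$. Let $\mathrm{Val}(R)$ be the infimum over policies of the worst pseudo-regret against adversaries with $R^*\le R$. The choice $R=NT$ imposes no restriction.

We begin with the effect of one update. Put $G_m(Y,W)=Y\ln\min\{W/Y,3/m\}$ for $Y,W>0$, and $G_m(0,0)=0$. This function is nondecreasing in $W$. It is concave and homogeneous, hence superadditive.

**Lemma 1:** Let $q\in(0,1]$, $m=m(q)$, $x\in[0,1]$, $0<\beta\le1/13$, $Y\ge ma>0$, and $W>0$. Let $\chi$ be a Bernoulli variable with mean $p=(1-8\beta)q+8\beta/K$. Then

$$\mathbb E\,G_m(Y+a,\,W+aq+a\beta x\chi)\ge G_m(Y,W)+a\ln q+a\beta(1-13\beta)x.$$

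*Proof:* We may assume $W/Y\le3/m$, since lowering $W$ to $3Y/m$ preserves the right side and cannot increase the left side. Put $v=(W+aq)/(Y+a)\le3/m$ and $\nu=q/v$. The inequality $\ln u\ge1-1/u$ gives

$$G_m(Y+a,W+aq)-G_m(Y,W)-a\ln q=Y\ln\frac{vY}W-a\ln\nu\ge a(\nu-1-\ln\nu).\tag{8}$$

If $\nu\notin[1/2,2]$, the last expression exceeds $0.19a>a\beta$, and monotonicity in $W$ proves the claim.

Suppose that $\nu\in[1/2,2]$, and put $\delta=a\beta x/(Y+a)\le\beta/m$. Then $v+\delta\le3/m$, so no clipping occurs. The expected gain from $\chi$ is

$$p(Y+a)\ln\Big(1+\frac\delta v\Big)\ge\frac{pa\beta x}{v+\delta}\ge a\beta x\nu\,\frac p{q+2\beta/m}.$$

If $m<\bar m$, then $2\beta/m\le4\beta q$. If $m=\bar m$, then $2\beta/m\le8\beta/K$. In both cases the last fraction is at least $1-12\beta$.

Set $\gamma=\beta(1-12\beta)x\in[0,\beta]$. Adding the gain to (8) gives at least

$$a\big(\nu(1+\gamma)-1-\ln\nu\big)\ge a\ln(1+\gamma)\ge a\gamma(1-\beta)\ge a\beta(1-13\beta)x.\qquad\square$$

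The following upper bound holds on every network.

**Theorem 1:** Under Assumption 1, the policy (4)–(7) satisfies, for every adversary and every arm $k$,

$$\sum_e\mathbb E[X_e(k)-X_e(k_e)]\le4\sum_{m\in\mathcal M}B^m+26\sum_e\frac{\mathbb E[X_e(k)]}{z_e+13}.\tag{9}$$

*Proof:* For $v\in I_m^K$, let

$$D_m(v)=\sum_{k'}v(k')-\ln v(k)-c_m,$$

where the constant $c_m$ makes the minimum of $D_m$ equal to zero.

Give each event one mailbox per band. The mailbox accumulates the terms of the sum in (4) at the time they are produced. If it currently has mass $Y$ and vector content $W$, its potential is

$$\Psi_m(Y,W)=\sum_{k'}W(k')-G_m(Y,W(k))-Yc_m.$$

An empty mailbox has potential zero. In a nonempty one, no coordinate of $W/Y$ lies below $I_m$, so

$$\Psi_m(Y,W)\ge YD_m([W/Y]_m)\ge0.\tag{10}$$

Initially the mailboxes contain only the new masses $s_e^m$. The value $D_m([\mathbf 1/K]_m)$ is at most $\ln6$ for $m<\bar m$ and at most $1+\ln12$ for $m=\bar m$. Thus the total initial potential is at most $4\sum_mB^m$.

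Condition on the past and on the rewards chosen for the current round. We process the round in three steps.

First, remove the mailboxes of each event $f$ of this round. The function $u\mapsto u-q\ln u$ is minimized over $I_m$ at $[q]_m$. Together with (5), this gives

$$\sum_my_f^m\big(w_f^m(k')-[q_f(k')]_m\big)\ge q_f(k')\,\zeta_f\qquad(k'\in\mathcal K).$$

Summing over $k'$ and using (5) for arm $k$, we obtain

$$\sum_my_f^m\big(D_m(w_f^m)-D_m([q_f]_m)\big)\ge\zeta_f-\zeta_f=0.$$

By (10), the removal lowers the potential by at least $\sum_my_f^mD_m([q_f]_m)$.

Second, deposit all terms $b^m_{fe}[q_f]_m$ of this round. By superadditivity, each raises the potential by at most $b^m_{fe}D_m([q_f]_m)$.

Third, take the events $f$ of the round one at a time, draw $k_f$, and deposit the terms $a^m_{fe}v_f^m$. By (3), each receiving mailbox already has mass at least $ma^m_{fe}$. If $a_0=z_f-\sum_ea^m_{fe}$ is positive, also deposit $a_0v_f^m$ in a new auxiliary mailbox of mass $ma_0$ and potential zero. The updated deposits of $f$ then have total mass $z_f$ in every band.

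Apply Lemma 1 to these deposits in band $m(q_f(k))$. In the other bands, coordinate $k$ is not updated, and we use superadditivity. The expected increase in potential is at most

$$z_f\sum_mD_m([q_f]_m)+z_f\beta_f\,\mathbb E[X_f(k_f)]-z_f\beta_f(1-13\beta_f)X_f(k).$$

By (2), the first step pays for all the terms containing $D_m$. Since $z_f\beta_f=1-13\beta_f$, the net expected change due to $f$ is at most

$$\mathbb E[X_f(k_f)]-(1-26\beta_f)X_f(k).$$

The final potential is nonnegative. Summing over $f$ and taking expectations proves (9). $\square$

We next construct explicit plans. Divide time into consecutive blocks of $\ell$ rounds. A group $C\subseteq\mathcal V$ is *$(m,\ell)$-mixing* if each block $n$ has a doubly stochastic matrix $P^n$ on $C$ with entries at most $\ell/m$, such that $P^n_{ij}>0$ only if $j$ reaches $i$ during that block.

**Proposition 1:** For each $m\in\mathcal M$, let $\mathcal V$ be partitioned into groups $C$ that are $(m,\ell_{m,C})$-mixing. Then $B_m(\mathbf 1)\le6\sum_C|C|\ell_{m,C}$. Put $Q=\sum_m\sum_C|C|\ell_{m,C}$. If $R>0$ and $R^*\le R$, the policy with $z_e=\sqrt{R/Q}$ achieves

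$$\overline{\mathrm{Regret}}\le50\sqrt{QR}.\tag{11}$$

*Proof:* Fix $m$ and $C$, write $\ell=\ell_{m,C}$, and give each event of $C$ activity $1$. Set $s_e=2$ in the first three blocks. Set $b_{fe}=1$ for $f=(i,t)$ and $e=(i,t+3\ell)$. Set $a_{fe}=P^n_{ij}/\ell$ when $f$ is an event of $j$ in block $n-1$ and $e$ is an event of $i$ in block $n+1$. All other entries are zero.

The row sums of $P^n$ give $y_e\ge2$, and the column sums give $\sum_ea_{fe}\le1$. Hence (2) holds. Also $ma_{fe}\le1$, and $e$ has either new mass $2$ or a weight $b=1$ from block $n-2$. Hence (3) holds. The cost is at most $6|C|\ell$.

Add these plans over $C$ and scale them by $\sqrt{R/Q}$. For the best arm, (9) is then at most $(24+26)\sqrt{QR}$. $\square$

A single agent is always $(m,m)$-mixing. Therefore

$$B_m(\mathbf 1)\le6Nm,\tag{12}$$

and the regret is at most $50\sqrt{NKR}$ without any communication. This is the order expected from [2].

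We turn to lower bounds. A set $J$ of events is *$m$-thin* if each of its elements has fewer than $m$ predecessors in $J$.

**Theorem 2:** Let $(J_h)$ be a finite family of sets of events, where $J_h$ is $m_h$-thin for an integer $1\le m_h\le K/2$. Let $\varepsilon_h>0$. Suppose that, for every $h$ and every $e\in J_h$,

$$\sum_{h':\,J_{h'}\text{ contains a predecessor of }e}\varepsilon_{h'}^2\le\frac12\ln\frac K{m_h}.\tag{13}$$

Put $\sigma_e^2=\sum_{h:\,e\in J_h}\varepsilon_h^2$. There are adversaries $\mathbb P_1,\dots,\mathbb P_K$, each with $R^*\le|\bigcup_hJ_h|$, such that every policy satisfies

$$\frac1K\sum_k\sum_e\mathbb E_k[X_e(k)-X_e(k_e)]\ge\frac1{20}\sum_e\min\{1,\sigma_e\}.\tag{14}$$

*Proof:* Let $\xi_{h,k'}$ be independent Gaussian variables of variance one. Under $\mathbb P_0$ all means are zero. Under $\mathbb P_k$, each $\xi_{h,k}$ has mean $\varepsilon_h$ and the other means are zero.

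Call $(h,k')$ *fresh at $e$* if $e\in J_h$ and no predecessor of $e$ in $J_h$ pulled $k'$. Rewards outside $\bigcup_hJ_h$ are zero, which gives the bound on $R^*$. At the other events, set

$$X_e(k')=\frac12+\frac12\operatorname{sgn}\Big(\sum_{h:\,(h,k')\text{ fresh at }e}\varepsilon_h\xi_{h,k'}\Big),\qquad\operatorname{sgn}0=0.$$

Fix such an event $e$ and the seed. Visit the predecessors $f$ of $e$ in time order, and at each one reveal $\xi_{h,k_f}$ for all $h$ with $f\in J_h$. By transitivity, the variables revealed earlier determine $k_f$, and those revealed so far determine $X_f(k_f)$. At the end, the revealed variables determine $k_e$ and the pairs that are fresh at $e$. No fresh variable has been revealed, so the fresh variables keep their original joint law.

Under $\mathbb P_k$, each arm other than $k$ therefore has conditional mean reward $1/2$. Arm $k$ has conditional mean $\Phi(\sqrt\varphi)$, where $\Phi$ is the standard normal distribution function and $\varphi\le\sigma_e^2$ is the sum of $\varepsilon_h^2$ over the fresh pairs $(h,k)$. By concavity,

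$$\Phi(\sqrt\varphi)-\frac12\ge\frac13\min\{1,\sqrt\varphi\}\ge\frac{\min\{1,\sigma_e\}}3\cdot\frac\varphi{\sigma_e^2}.$$

For $h$ with $e\in J_h$, let $A_{h,k}$ be the set of outcomes in which $k_e=k$ or $(h,k)$ is not fresh at $e$. We obtain

$$\mathbb E_k[X_e(k)-X_e(k_e)]\ge\frac{\min\{1,\sigma_e\}}3\sum_{h:\,e\in J_h}\frac{\varepsilon_h^2}{\sigma_e^2}\big(1-\mathbb P_k(A_{h,k})\big).\tag{15}$$

Thinness gives $\sum_k\mathbb P_0(A_{h,k})\le m_h$. Moreover, $A_{h,k}$ depends only on the seed and the variables whose first index occurs in (13). On these variables, the likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ has second moment $\exp(\sum\varepsilon_{h'}^2)\le\sqrt{K/m_h}$ under $\mathbb P_0$. Two applications of the Cauchy–Schwarz inequality yield

$$\frac1K\sum_k\mathbb P_k(A_{h,k})\le\Big(\frac K{m_h}\Big)^{1/4}\Big(\frac{m_h}K\Big)^{1/2}\le2^{-1/4}.$$

Average (15) over $k$, sum over $e$, and use $(1-2^{-1/4})/3>1/20$. $\square$

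Each round is a $1$-thin set. Taking these sets with $\varepsilon_h^2=(\ln K)/(2T)$ shows that every network satisfies

$$\mathrm{Val}(NT)\ge\frac N{20}\min\Big\{T,\sqrt{T(\ln K)/2}\Big\}.\tag{16}$$

The two theorems match up to a constant when information spreads at the same speed everywhere. Call a network *regular* if for each $r\ge1$ there is a number $n(r)$ with the following property. During any $r$ consecutive rounds, every agent reaches exactly $n(r)$ agents and is reached by exactly $n(r)$ agents, itself included. Define

$$\rho(m)=\min\{r\ge1:\ r\,n(r)\ge m\},\qquad H=\sum_{m\in\mathcal M}\rho(m).\tag{17}$$

Up to a constant factor, $\rho(m)$ is the time an agent needs to collect $m$ new observations.

**Theorem 3:** On every regular network, for all $K\ge2$, $T\ge1$, and $N\le R\le NT$,

$$\frac1{100}\min\{R,\sqrt{NHR}\}\le\mathrm{Val}(R)\le50\min\{R,\sqrt{NHR}\}.$$

The banded consensus policy attains the upper bound.

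*Proof:* In a block of $\rho(m)$ rounds, put $P_{ij}=1/n(\rho(m))$ whenever $j$ reaches $i$. This matrix is doubly stochastic, with entries at most $\rho(m)/m$. Proposition 1 applies with $Q=NH$. The regret is also at most $R$, which proves the upper bound.

For the lower bound, let $T'=\lfloor R/N\rfloor$ and $b=\lceil T'/H\rceil$. Starting in round 1, lay out $b$ blocks of length $\rho(\bar m)$, then $b$ blocks of length $\rho(\bar m/2)$, and so on down to $\rho(1)$. Truncate this sequence after round $T'$, and let the sets $J_h$ consist of the events of the individual blocks.

An event in position $r$ of a block associated with $m$ has no predecessor in that block if $r=1$, and at most $(r-1)n(r-1)<m$ otherwise. The block is therefore $m$-thin.

Take $\varepsilon_h^2=(\ln2)/(2b)$. At most $b\log_2(K/m)$ blocks occur up to and including any block associated with $m$, so (13) holds. We have $R^*\le NT'\le R$. Since $b\le2\max\{1,T'/H\}$ and $NT'\ge R/2$, Theorem 2 gives

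$$\mathrm{Val}(R)\ge\frac{NT'}{20}\sqrt{\frac{\ln2}{2b}}\ge\frac{\sqrt{\ln2}}{80}\min\{R,\sqrt{NHR}\}.$$

The last constant exceeds $1/100$. $\square$

For arbitrary networks, we need a combinatorial lemma. We write $\omega(J)=\sum_{e\in J}\omega_e$.

**Lemma 2:** Let the events of $J$ have weights $\omega_e$ that are powers of two and take at most $L$ values. Suppose that, within $J$, $f\prec e$ implies $\omega_f\le\omega_e$, and every event has fewer than $m$ predecessors of any one weight. Put $\theta=\lceil2\log_2(7L)\rceil$. Then $J$ has a subset of weight at least $\omega(J)/4$ that is a disjoint union of $\theta+1$ sets, each $m$-thin.

*Proof:* Define the load of $g\in J$ as $\sum_{f\in J:\,g\prec f}\sqrt{\omega_f/\omega_g}$. Then

$$\sum_{g\in J}\omega_g\,\mathrm{load}(g)=\sum_{f\in J}\ \sum_{g\in J:\,g\prec f}\sqrt{\omega_f\omega_g}\le m\,\omega(J)\sum_{i\ge0}2^{-i/2}\le\frac72m\,\omega(J).$$

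Hence the set $J_0$ of events with load at most $7m$ has weight at least $\omega(J)/2$.

Call $f\in J_0$ *crowded* if it has at least $(\theta+1)m$ predecessors in $J_0$. At least $m$ of these predecessors $g$ satisfy $\omega_g\le2^{-\theta}\omega_f$. Fix $e\in J$, and count such pairs $(g,f)$ with $f$ crowded and $f\prec e$. By transitivity, there are fewer than $Lm$ choices of $g$. By the load bound, each occurs in at most $7m2^{-\theta/2}\le m/L$ pairs. There are thus fewer than $m^2$ pairs, so $e$ has fewer than $m$ crowded predecessors.

Consequently, the crowded events and the remaining events of $J_0$ both form $(\theta+1)m$-thin sets. Take the heavier set and color it in time order with $\theta+1$ colors. Each event can be given a color used by fewer than $m$ of its predecessors. The color classes are $m$-thin. $\square$

Define

$$U=\min_{z\ge0}\Big\{\sum_{m\in\mathcal M}B_m(z)+\sum_e\frac1{1+z_e}\Big\}.\tag{18}$$

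This is a convex program with linear constraints and $O(N^2T^2\ln K)$ variables.

**Theorem 4:** There is a universal constant $c>0$ such that, for every directed time-varying network and all $N,T\ge1$ and $K\ge2$,

$$\frac{c\,U}{(\ln\ln(8K))^{3/2}}\le\mathrm{Val}(NT)\le26\,U.$$

*Proof:* The upper bound follows from Theorem 1 by approximating a minimizer of (18) with positive vectors.

For the lower bound, we first reduce to one band. For each power of two $d\le|\mathcal M|$, put $m_d=2^{1-d}\bar m\le2^{-d}K$ and

$$U_d=\min_{z\ge0}\Big\{dB_{m_d}(z)+\sum_e\frac1{1+z_e}\Big\}.$$

Group the bands $m=2^{1-j}\bar m$ according to $d\le j<2d$. Monotonicity in $m$ gives $\sum_mB_m(z)\le\sum_ddB_{m_d}(z)$. Evaluating (18) at the coordinatewise minimum of the minimizers of the $U_d$ gives $U\le\sum_dU_d$. There are at most $1+\log_2\log_2K$ terms. It therefore suffices to prove

$$U_d=O\big(\sqrt{\ln\ln(8K)}\big)\,\mathrm{Val}(NT).\tag{19}$$

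Fix $d$, write $m=m_d$, and let $z$ attain $U_d$. Compare $z$ with $z+\eta z'$ and with $(1-\eta)z$ as $\eta\downarrow0$. Subadditivity and homogeneity give

$$\sum_e\frac{z'_e}{(1+z_e)^2}\le dB_m(z')\quad(z'\ge0),\qquad dB_m(z)\le\sum_e\frac{z_e}{(1+z_e)^2}.$$

Let $\omega_e$ be the least power of two that is at least $1+z_e$, and put $\lambda_e=\omega_e^{-2}\le1$. Then

$$\sum_e\lambda_ez'_e\le dB_m(z')\quad(z'\ge0),\qquad U_d\le4\sum_e\frac1{\omega_e}.\tag{20}$$

By (12) and (20), $\sum_e\lambda_e\le6Ndm\le3NK$. Events with $\omega_e\le\sqrt T/(3K)$ therefore contribute at most $N\sqrt T$ to $\sum_e1/\omega_e$. Events with $\omega_e\ge\sqrt T$ also contribute at most $N\sqrt T$. Let $S$ be the set of remaining events. Their weights take at most $L=\lceil\log_2(3K)\rceil$ values, and

$$U_d\le8N\sqrt T+4\sum_{e\in S}\frac1{\omega_e}.\tag{21}$$

Next we assign a height to each event. Say that an $m$-plan of cost $1$ *delivers to $e$* if the second inequality of (2) has slack at least $1$ at $e$. The plan whose only nonzero entry is $s_e=1$ is an example. Let $\tau_e$ be the supremum of $\sum_f\lambda_fz'_f$ over such plans, where $z'$ is the activity.

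Using the delivered mass as activity at $e$ and applying (20) gives $0\le\tau_e\le d-\lambda_e$. Forwarding the delivered mass by a weight $b$ shows that $\tau_f\le\tau_e$ whenever $f\prec e$. Moreover, if $F$ is a set of $m$ predecessors of $e$ and $f_0$ is an earliest member of $F$, then

$$\tau_e\ge\frac{\tau_{f_0}}2+\frac1{2m}\sum_{f\in F}(\tau_f+\lambda_f).\tag{22}$$

To see this, combine a plan delivering to $f_0$, scaled by $1/2$, with plans delivering to the members of $F$, each scaled by $1/(2m)$. Increase $b_{f_0e}$ by $1/2$, and increase $z'_f$ and $a_{fe}$ by $1/(2m)$ for each $f\in F$. The available slack preserves (2), and the choice of $f_0$ preserves (3). The resulting plan delivers to $e$.

For $u\in[0,d]$, define

$$J(u)=\{e\in S:\ \tau_e+\lambda_e/4\le u<\tau_e+\lambda_e/2\}.$$

If $f\prec e$ both belong to $J(u)$, then

$$\lambda_e/4\le u-\tau_e\le u-\tau_f<\lambda_f/2.$$

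The numbers $\lambda$ are powers of four, so $\omega_f\le\omega_e$. The same inequalities give $\tau_f>\tau_e-\lambda_f/2$. If $e$ had $m$ predecessors of equal weight in $J(u)$, then (22) would give $\tau_e>\tau_e$. Thus Lemma 2 applies to $J(u)$.

Partition $[0,d]$ into finitely many intervals on which $J(u)$ is constant. For each interval of length $\Delta>0$, take the $\theta+1$ thin sets supplied by Lemma 2, each with

$$\varepsilon_h^2=\frac{\Delta\ln2}{2(\theta+1)}.$$

The sum of all $\varepsilon_h^2$ is $(d\ln2)/2\le\frac12\ln(K/m)$, so (13) holds.

Let $\mu_e$ be the total length of the intervals for which $e$ is selected. Then $\mu_e\le\lambda_e\le1$, so $\sigma_e\le1$ and $\sqrt{\mu_e}\ge\mu_e\omega_e$. Hence

$$\sum_e\sqrt{\mu_e}\ge\sum_e\mu_e\omega_e\ge\frac14\int_0^d\omega(J(u))\,du=\frac1{16}\sum_{e\in S}\frac1{\omega_e}.$$

Theorem 2 now yields

$$\mathrm{Val}(NT)\ge\frac1{320}\sqrt{\frac{\ln2}{2(\theta+1)}}\sum_{e\in S}\frac1{\omega_e}.$$

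Since $\theta+1=O(\ln\ln(8K))$, this inequality, (16), and (21) prove (19). $\square$

We close this section by comparing (11) with the results for fixed undirected graphs. For $d\ge1$, take a maximal set of agents at pairwise distances greater than $d$, and assign every agent to a member within distance $d$. This gives at most $\alpha_d$ groups. With uniform matrices, each group $C$ is $(m,\,2d+\lfloor m/|C|\rfloor)$-mixing. Choosing $d$ separately for each band gives

$$\overline{\mathrm{Regret}}\le50\Big(R\sum_{m\in\mathcal M}\min_{d\ge1}(2dN+m\alpha_d)\Big)^{1/2}.\tag{23}$$

With $R=NT$ and a common $d$, the per-agent regret is $O(\sqrt{(d\ln K+K\alpha_d/N)T})$ for every $T$. This removes the logarithm from the term $K\alpha_d/N$ in [3]. It also improves the average bound $O((\alpha_1/N+1/K)^{1/4}\sqrt{KT}+\sqrt{T\ln K})$ of the decentralized algorithm in [5] at unit delay.

A connected graph has $\alpha_d\le1+2N/d$. Taking $d=\lceil\sqrt m\rceil$ in (23) then gives per-agent regret $O(K^{1/4}\sqrt T+\sqrt{KT/N})$, with no logarithm. By Theorem 3, this order is optimal on cycles. These comparisons concern the regret of the group; our bounds do not imply the individual guarantees of [4]–[6].

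## 4. Examples

We evaluate the bounds analytically. Table 1 lists the order of $H$, computed from (17), for several regular networks. In the last row, $N\ge2$ is a power of two, and in round $t$ agent $i$ sends only to agent $i+2^{\,t\bmod\log_2N}$ modulo $N$. This schedule is used in distributed optimization [16]. In every row, the bound (1) has $K\ln K$ in place of $H$.

**Table 1** Networks with $\mathrm{Val}(R)=\Theta(\min\{R,\sqrt{NHR}\})$.

| Network | $n(r)$ | Order of $H$ |
|---|---|---|
| No links | $1$ | $K$ |
| One-way ring | $\min\{r+1,N\}$ | $\sqrt K+K/N$ |
| Torus of fixed dimension $D$ with equal sides | $\Theta(\min\{r^D,N\})$ | $K^{1/(D+1)}+K/N$ |
| Complete graph | $N$ | $\ln K+K/N$ |
| One-peer exponential schedule | $\min\{2^r,N\}$ | $\ln^2K+K/N$ |

Connectedness does not determine the regret. A disjoint union of cliques of size $K$ has $H\le\log_2K$, which is the best possible order.

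Conversely, let $N\ge2K$ and $T\ge K$. Arrange $K$ agents in a directed path, and let each other agent send to its first vertex and receive from its last. This digraph is strongly connected, but distinct agents outside the path are at distance $K+1$. Their events in any $\bar m$ consecutive rounds form an $\bar m$-thin set. Theorem 2, applied to $b=\lceil T/\bar m\rceil$ such blocks with $\varepsilon_h^2=(\ln2)/(2b)$, gives $\mathrm{Val}(NT)=\Omega(N\sqrt{KT})$. This is the order for isolated agents.

Our last example shows why the plans must be designed from the network. Call a policy *blind* if its choice at $e$ depends only on $N$, $K$, $T$, the seed, the agent's label, and the time-respecting paths ending at $e$, including the labels and observations along them. The proof uses indistinguishable local views, in the manner of Angluin [17]. A related obstruction for full-information learning appears in [18].

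**Proposition 2:** Let $T\ge K$. There is an $N$ such that every blind policy has worst-case pseudo-regret at least $N\sqrt{KT}/400$ on some fixed digraph with $\mathrm{Val}(NT)\le50N\sqrt{T\log_2K}$.

*Proof:* A letter is an element of $\mathcal K\times\mathcal K$, and its type is its first component. Define a core digraph with vertices $(j,x_1,\dots,x_T)$, where $j\in\mathbb Z_{T+1}$ and the $x_i$ are letters. Such a vertex has the type of $x_1$. It receives from $(j-1,x,x_1,\dots,x_{T-1})$ for every letter $x$.

For $k\in\mathcal K$, obtain $\mathcal G_k$ by adding copies of the subgraph induced by the vertices whose letters all have type $k$. Each copied vertex also receives from the in-neighbors of its original that lie outside this subgraph. The number of copies is the same for every $k$.

Internally, the core has all in-degrees and out-degrees equal to $K^2$, and each copy has them equal to $K$. These groups are thus $(m,1)$-mixing for every $m\in\mathcal M$, and Proposition 1 gives the bound on $\mathrm{Val}(NT)$.

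Label the vertices uniformly at random. Against each vertex of type $k'$, run an independent copy of the single-agent adversary $\mathbb P_{k'}$ from the proof of Theorem 3, with $N=1$ and $R=T$.

Up to depth $T$, the paths entering any vertex form a tree in which each internal vertex has $K$ in-neighbors of every type. Everything a copied vertex hears is therefore independent of its own adversary, and its law does not depend on $k$. That vertex acts as a single randomized player facing $\mathbb P_k$. A single agent has $K/4\le H\le K$, so its regret against arm $k$, averaged over $k$, is at least $\sqrt{KT}/200$.

Each core vertex contributes at least $-T$. With sufficiently many copies, the average total regret is at least $N\sqrt{KT}/400$. Some $k$ and some labeling attain this value. $\square$

The policy that uses single-agent groups is blind and has regret at most $50N\sqrt{KT}$. Together with (16) and Proposition 2, this shows that for $T\ge K$ the best worst-case ratio between the regret of a blind policy and $\mathrm{Val}(NT)$ is $\Theta(\sqrt{K/\ln K})$.

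## 5. Conclusion

We replaced the network-independent bound of [9] by a bound that depends on how quickly the network can dilute observations at each scale of arm probability. It is optimal up to a universal constant on regular networks, for every reward budget $N\le R\le NT$. On arbitrary directed time-varying networks with $R=NT$, it is optimal within $O((\ln\ln K)^{3/2})$.

Removing this last factor and extending Theorem 4 to smaller budgets remain open. Our lower bounds use adaptive, agent-dependent rewards. The upper bounds also hold for common rewards and for rewards fixed in advance, but we do not claim that they are tight in those narrower models.
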